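# Network Functional Linear Regression with Arbitrarily Dependent Curves: Asymptotic Normality and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the network functional linear model, the response at a node depends on a curve observed there and on the responses of its neighbors. For independent curves and a smooth slope, Yan and Ma obtained the rate $n^{1/4}$ for the network autocorrelation coefficient and asked whether $n^{1/2}$ is possible. We treat an arbitrary collection of curves. We assume that their average squared norm and the norm of the slope are bounded, and that the errors are independent and homoscedastic with bounded fourth moments. The weight matrix $W$ is substochastic, with zero diagonal and bounded resolvent. With $N=\|W\|_F^2$, an adjusted likelihood estimator that controls for many principal component scores and their network lags has error of order at most $N^{-1/2}+n/N^2$. If $N/n^{2/3}\to\infty$, the coefficient is interior, and the errors have a common nondegenerate law, the estimator is asymptotically normal at rate $N^{1/2}$. In the setting of Yan and Ma this rate is $n^{1/2}$. In the minimax sense, the first error term is unavoidable on every such network, and the second is unavoidable on disjoint cliques. On cliques of degree $d$, the error $N^{-1/2}$ is attainable exactly when $d=O(n^{1/3})$, and uniform consistency is possible exactly when $d=o(n^{1/2})$.

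**Key words and phrases:** Adjusted likelihood, Dependent functional data, Functional principal components, Minimax rate, Network autoregression.

## 1. Introduction

Functional linear regression explains a scalar response $Y_i$ by a curve $Z_i$ through $\langle Z_i,\beta\rangle=\int_{\mathcal I}Z_i(t)\beta(t)\,dt$; see Hall and Horowitz (2007). For individuals who are the nodes of a network with weights $w_{ij}$, Yan and Ma (to appear) study the model

$$Y_i=\langle Z_i,\beta\rangle+\rho\sum_{j=1}^n w_{ij}Y_j+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

They estimate $\rho$ by composite least squares after functional principal component analysis (FPCA). Their main result, Theorem 2, is a normal limit at rate $n^{1/4}$, given the scores. It assumes independent and identically distributed (i.i.d.) curves, separated and polynomially decaying eigenvalues, a smooth slope, and $o(n^{1/14})$ components. They leave open whether the rate can be raised to $n^{1/2}$.

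The same model appears in spatial statistics, where root-$n$ limits are known for other estimators. Ahmed et al. (2021) use a truncated quasi-likelihood, Hu et al. (2020) use instrumental variables, and Mutis et al. (2026) use robust estimating equations. As far as we know, these results all assume independent curves and restrict the slope. Mutis et al. (2026), for example, require the slope to lie in a fixed number of components, and they list dependent curves and growing dimension among the limitations of their theory.

For vector covariates, Lee (2004) showed that the rate can deteriorate as degrees grow. Hayes and Levin (2024) and Wang and Jadbabaie (2025) study related effects in linear-in-means models. Gupta and Robinson (2018) and Martellosio (2020) allow many regressors, with a mean that lies in their span.

Independence of the curves is hard to defend in applications. The predictors analyzed by Yan and Ma are temperature curves of adjacent counties and pollution curves of nearby sites. When neighbors have similar curves, any part of $\langle Z_i,\beta\rangle$ left out by FPCA is correlated along the network and can be mistaken for a network effect. This is a functional version of the confounding described by Manski (1993). We determine how large this confounding can be, and we make three contributions. Write $N=\|W\|_F^2$, which equals $n/d$ when every node gives equal weight to $d$ neighbors.

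First, we obtain the rate $n^{1/2}$ when $N\asymp n$, as holds under the conditions of Yan and Ma. The result is conditional on the curves, which may depend on each other and on the network in any way. Beyond the network and error conditions in Section 3, it needs only a second moment for the curves and a square-integrable slope. No eigenvalue gaps, smoothness or instruments are needed.

Second, we allow growing degrees. The estimator has error of order at most $N^{-1/2}+n/N^2$, and it is asymptotically normal when $N/n^{2/3}\to\infty$. One ingredient is a global identification inequality for all substochastic weight matrices with zero diagonal. It replaces the identification condition that is usually assumed, as in Lee (2004).

Third, we prove lower bounds. They give the minimax rate on every network in our class with $N\gtrsim n^{2/3}$, and on disjoint cliques of every degree. They also show that the threshold $n^{2/3}$ is sharp on cliques and on ring lattices. All of these results have versions for curves with polynomially decaying eigenvalues.

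Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. Model and Estimation

### 2.1 Model and eigenbasis representation

We regard $W=(w_{ij})$ and $Z_1,\dots,Z_n\in L^2(\mathcal I)$ as fixed. Let $\rho_0$ be the true coefficient, $m=(\langle Z_i,\beta\rangle)_{i\le n}$ and $S(\rho)=I-\rho W$. Model (1.1) reads

$$S(\rho_0)Y=m+\varepsilon. \tag{2.1}$$

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Define

$$G(\rho)=WS(\rho)^{-1},\qquad H(\rho)=G(\rho)-\frac{\operatorname{tr}G(\rho)}{n}I,\qquad B(\rho)=\|H(\rho)\|_F^2+\operatorname{tr}\{H(\rho)^2\}.$$

The argument is omitted when it is $\rho_0$.

Let $(\hat\lambda_k,\hat\phi_k)$ be the eigenpairs of $n^{-1}\sum_iZ_i\otimes Z_i$ in decreasing order, with ties broken arbitrarily. The score vectors $\hat\xi_k=(\langle Z_i,\hat\phi_k\rangle)_{i\le n}$ are orthogonal, and $\|\hat\xi_k\|^2=n\hat\lambda_k$. Hence, for every $J\ge0$,

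$$\Big\|m-\sum_{k\le J}\langle\beta,\hat\phi_k\rangle\hat\xi_k\Big\|^2\le n\hat\lambda_{J+1}\|\beta\|^2. \tag{2.2}$$

This inequality is all that we use about FPCA. The empirical eigenfunctions need not converge.

### 2.2 Estimation procedure

Fix $r\in(0,1)$ with $|\rho_0|\le r$. For an orthogonal projection $Q$ of rank $\nu=n-p$, put

$$\mathcal L_Q(\rho)=\|QS(\rho)Y\|^2\exp\Big[-\frac2\nu\operatorname{tr}\{Q\log S(\rho)\}\Big],\qquad \log S(\rho)=-\sum_{j\ge1}\frac{\rho^jW^j}{j}. \tag{2.3}$$

Minimizing (2.3) amounts to maximizing the adjusted quasi-likelihood of Yu et al. (2015) and Martellosio (2020). The adjustment removes the bias caused by fitting $p$ regressors. What is new in our procedure is the choice of $Q$.

**Step 1:** Compute the score vectors $\hat\xi_1,\dots,\hat\xi_K$.

**Step 2:** Let $Q$ project onto the orthogonal complement of
$$\operatorname{span}\{W^j\hat\xi_k:\ j\ge0,\ k\ge1,\ k(j+1)^2\le K\}.$$
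This span has dimension $p\le\pi^2K/6<2K$.

**Step 3:** Let $\hat\rho$ minimize $\mathcal L_Q$ over $[-r,r]$.

Network lags of covariates usually serve as instruments (Kelejian and Prucha, 1998). Here they are controls. The bias in the score of (2.3) is of order at most $\|Qm\|^2+\|Qm\|\,\|QGm\|$. Step 2 makes both norms small while less than doubling the number of regressors.

For inference, let $\hat e=QS(\hat\rho)Y$ and define

$$\hat\kappa=\frac{n\sum_i\hat e_i^4}{(\sum_i\hat e_i^2)^2}-3,\qquad \hat\Sigma=\frac{B(\hat\rho)+\hat\kappa\sum_iH_{ii}(\hat\rho)^2}{B(\hat\rho)^2}.$$

### 2.3 Selection of number of principal components

The purpose of $K$ is to remove confounding, so it is much larger than it would be for estimating $\beta$. Cattaneo et al. (2018) use many series terms for a similar reason in partially linear models. Without any assumption on eigenvalue decay, Theorem 2 requires $n/N^{1/2}\ll K\ll N$. The explicit choice

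$$K=\lfloor n^{1/2}N^{1/4}\rfloor \tag{2.4}$$

lies in this range whenever $N/n^{2/3}\to\infty$.

## 3. Theoretical Properties

Fix $r\in(0,1)$, $\alpha\ge1$ and $L\ge\max\{4,(1-r)^{-1}\}$. The letters $c$ and $C$ denote positive constants that depend only on $(r,\alpha,L)$. The network, the curves and the parameters may all change with $n$.

**(C1)** $W$ is nonnegative, with zero diagonal and row sums at most one. Moreover $\|S(r)^{-1}\|\le L$ and $|\rho_0|\le r$.

**(C2)** $n^{-1}\sum_i\|Z_i\|^2\le L$, $\|\beta\|\le L$, and $\hat\lambda_k\le Lk^{-\alpha}$ for all $k$.

**(C3)** The errors are independent with mean zero, common variance $\sigma^2\in[L^{-1},L]$, and $E\varepsilon_i^4\le L$.

**(C4)** The variables $\varepsilon_i/\sigma$ have a common law that does not depend on $n$, with excess kurtosis $\kappa>-2$. Moreover $\limsup_n|\rho_0|<r$.

**Remark 1.** *For $\alpha=1$, the eigenvalue bound in (C2) follows from the first inequality there, because $k\hat\lambda_k\le\sum_l\hat\lambda_l=n^{-1}\sum_i\|Z_i\|^2$.*

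*Larger $\alpha$ covers smoother curves. Suppose the curves are random and centered, with a common covariance whose eigenpairs $(\lambda_k,\phi_k)$ satisfy $\lambda_k=O(k^{-\alpha'})$ for some $\alpha'>\alpha$. Then $k\hat\lambda_{2k}\le n^{-1}\sum_i\sum_{l>k}\langle Z_i,\phi_l\rangle^2$, which has mean $O(k^{1-\alpha'})$. Markov's inequality along $k=2^j$ gives the bounds on the curves in (C2) with probability close to one for large $L$, whatever their dependence.*

The norm bound in (C1) is the lower bound on $\lambda_{\min}\{S(\rho)^{\mathrm T}S(\rho)\}$ in Condition (C8) of Yan and Ma, taken at $\rho=r$. It holds, for example, on undirected networks whose degrees have bounded ratio. Their (C8) also bounds $\lambda_{\min}(WW^{\mathrm T})$ away from zero, which forces $N\asymp n$. We do not impose that bound. The kurtosis requirement in (C4) excludes only errors with constant absolute value.

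**Theorem 1.** *Suppose that (C1)–(C3) hold. There is a constant $c_0>0$ such that, for all $n$ and all $1\le K\le c_0N$,*

$$E(\hat\rho-\rho_0)^2\le C\Big(\frac1N+\frac{n^2}{N^2K^{2\alpha}}\Big).$$

With $K=\lfloor c_0N\rfloor$, the error is of order at most $N^{-1/2}+nN^{-1-\alpha}$. We next give the limiting distribution.

**Theorem 2.** *Suppose that (C1)–(C4) hold, that $K/N\to0$, and that $nK^{-\alpha}/N^{1/2}\to0$. Then*

$$\hat\rho-\rho_0=\frac{\varepsilon^{\mathrm T}H\varepsilon}{\sigma^2B}+o_p(N^{-1/2}),\qquad \Sigma_n^{-1/2}(\hat\rho-\rho_0)\xrightarrow{\mathrm d}\mathcal N(0,1),$$

*where*

$$\Sigma_n=\frac{B+\kappa\sum_iH_{ii}^2}{B^2}\asymp\frac1N.$$

*Moreover, $\hat\Sigma/\Sigma_n\to1$ in probability.*

An admissible $K$ exists exactly when $N^{\alpha+1/2}/n\to\infty$. Under normal errors $\Sigma_n=1/B$, which is the Cramér–Rao bound for $\rho$ when $\beta=0$ is known and $\sigma$ is not. The following consequence answers the question of Yan and Ma.

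**Corollary 1.** *Suppose that (C1), (C3) and (C4) hold and that $N\asymp n$. Let $\beta\in L^2(\mathcal I)$ be fixed. Let the curves be random and independent of the errors, with any joint law such that $\sup_{n,i}E\|Z_i\|^2<\infty$. If $K/n^{1/2}\to\infty$ and $K/n\to0$, then $\Sigma_n\asymp n^{-1}$ and*

$$\sup_x\big|P\{\hat\Sigma^{-1/2}(\hat\rho-\rho_0)\le x\mid Z_1,\dots,Z_n\}-\Phi(x)\big|\to0$$

*in probability, where $\Phi$ is the standard normal distribution function.*

Step 2 discards the information about $\rho$ carried by lagged curves. If the eigenvalues decay fast enough, this information can be kept. Let $Q_0$ project onto the orthogonal complement of $\hat\xi_1,\dots,\hat\xi_K$, and let $\check\rho$ minimize $\mathcal L_{Q_0}$ over $[-r,r]$.

**Theorem 3.** *Suppose that (C1)–(C4) hold with normal errors, that $K/N\to0$, and that $nK^{-\alpha}\to0$. Then*

$$\big(B+\|Q_0Gm\|^2/\sigma^2\big)^{1/2}(\check\rho-\rho_0)\xrightarrow{\mathrm d}\mathcal N(0,1).$$

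The expression in parentheses is the Fisher information for $\rho$ when $\sigma$ and the first $K$ coordinates of $\beta$ are unknown. Under the eigenvalue condition of Yan and Ma, Remark 1 permits $\alpha=2$. Any $n^{1/2}\ll K\ll n$ can then be used when $N\asymp n$.

We turn to lower bounds. For an integer $R\ge0$ and $|a|\le1$, let

$$e_R(a)=\min\{\|W-aI-M\|_F:\ \operatorname{rank}M\le R\}.$$

We use the convention $1/0=\infty$.

**Theorem 4.** *Let $W$ satisfy (C1). For every $R$ and $a$ there are curves satisfying (C2) such that every estimator $\tilde\rho$ obeys*

$$\sup P\Big[|\tilde\rho-\rho_0|\ge c\min\Big\{1,\ \frac{n}{R^{1+\alpha}},\ \frac1{e_R(a)}\Big\}\Big]\ge\frac13 .$$

*The supremum is over $(\rho_0,\beta,\sigma)$ satisfying (C1)–(C3), with normal errors.*

The proof uses a random slope to imitate a change in covariance. This device is familiar from variance estimation in regression (Wang et al., 2008).

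For a given network, define the minimax error

$$\mathcal R(W)=\inf_{\tilde\rho}\ \sup\ \{E(\tilde\rho-\rho_0)^2\}^{1/2}.$$

The supremum is over all curves, parameters and error laws satisfying (C1)–(C3). The estimator may use $W$, the curves and the constants.

**Corollary 2.**

*(i) For every $W$ satisfying (C1) with $N\ge1$,*
$$cN^{-1/2}\le\mathcal R(W)\le C\min\{1,\ N^{-1/2}+nN^{-1-\alpha}\}.$$

*(ii) If the network consists of disjoint cliques of size $d+1$ with equal weights $1/d$, then*
$$\mathcal R(W)\asymp\min\{1,\ (d/n)^{1/2}+d^{1+\alpha}/n^{\alpha}\}.$$

*(iii) Suppose that the nodes lie on a ring and each gives weight $1/d$ to its $d$ nearest neighbors, with $d$ even. If $N\to\infty$ and $N^{\alpha+1/2}/n\to0$, then $N^{1/2}\mathcal R(W)\to\infty$.*

For $\alpha=1$, part (ii) gives the degree thresholds $n^{1/3}$ and $n^{1/2}$ stated in the abstract. The least favorable curves are simple: they have unit norm, coincide within each clique, and are orthogonal across cliques.

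**Remark 2.** *The term $nN^{-1-\alpha}$ is caused by dependence among the curves. For centered i.i.d. curves with fourth moments, independent of the errors, one may treat $m+\varepsilon$ as the error vector. Lemma 4(a) with $Q=I$ then gives unconditional mean squared error $O(1/N)$ at every degree.*

## 4. Conclusion and Discussion

When $N\asymp n$, the coefficient $\rho$ admits root-$n$ inference without independence of the curves or smoothness of the slope. On denser networks, dependence among the curves can impose a slower rate, and Corollary 2 gives that rate exactly for cliques.

The results have several limits. They concern new estimators, and we make no claim about the composite least squares estimator of Yan and Ma. Our procedure uses matrix inverses and logarithms, which theirs was designed to avoid, and we have not studied it numerically. The constant $c_0$ comes from a compactness argument and is not explicit, although the choice (2.4) does not require it. Condition (C1) excludes hubs of unbounded influence, and (C3) excludes heteroscedasticity. Finally, below the threshold $N\asymp n^{2/(2\alpha+1)}$, our upper bound is sharp in the worst case over networks. The exact rate for each individual network in that range remains open.

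## Supplementary Material

### S1. Auxiliary lemmas

Throughout, $\delta=\rho-\rho_0$ with $|\rho|\le r$. The operator norm is monotone under entrywise domination by a nonnegative matrix. The Neumann series and (C1) therefore give $\|S(\rho)^{-1}\|\le L$ and $\|W\|\le L/r$. Consequently,

$$\|G(\rho)\|\le C,\qquad cN\le\|G(\rho)\|_F^2\le CN,\qquad N\le n. \tag{S.1}$$

We also use the identities $S(\rho)=(I-\delta G)S(\rho_0)$ and $G(\rho)=G+\delta\,G\,G(\rho)$. Under (C3), $\operatorname{var}(\varepsilon^{\mathrm T}M\varepsilon)\le C\|M\|_F^2$ for every matrix $M$.

**Lemma 1.** *Under (C1) and (C2), the projection $Q$ of Step 2 satisfies $\|Qm\|^2+\|QGm\|^2\le CnK^{-\alpha}$.*

*Proof.* For every integer $k\ge0$, we have $S(r)^{-k-1}=\sum_j\binom{j+k}{k}r^jW^j$. All terms are nonnegative, so

$$r^j\|W^j\|\le L^{k+1}\Big/\binom{j+k}{k}.$$

The matrix $Q$ annihilates $W^j\hat\xi_l$ for $l\le J=\lfloor K/(j+1)^2\rfloor$. Since $J+1>K/(j+1)^2$, (2.2) and (C2) give

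$$\|QW^jm\|\le C\|W^j\|(j+1)^{\alpha}n^{1/2}K^{-\alpha/2}.$$

The case $j=0$ bounds $\|Qm\|$. For the other term, use $G=\sum_{j\ge1}\rho_0^{j-1}W^j$ and take $k>\alpha+1$, so that the resulting series converges. ∎

For a projection $Q$ of rank $\nu=n-p$, define

$$\ell_Q(\delta)=-\int_0^\delta\operatorname{tr}\{QG(\rho_0+t)\}\,dt,\qquad F_Q(\delta)=\|Q(I-\delta G)\|_F^2-\nu e^{2\ell_Q(\delta)/\nu}.$$

Note that $\ell_Q(\delta)=\operatorname{tr}[Q\{\log S(\rho)-\log S(\rho_0)\}]$. In particular,

$$F_I(\delta)=\|I-\delta G\|_F^2-n|\det(I-\delta G)|^{2/n}.$$

The next lemma is the identification inequality. Its use of Pringsheim's theorem follows the argument by which Friedland (1978) derived the Perron property from nonnegative power sums.

**Lemma 2.** *Let $W$ be nonnegative, with zero diagonal and row sums at most one. For $|\rho|,|\rho_0|\le r$, we have $F_I(\delta)\ge c\,\delta^2\|G\|_F^2$, where $c$ depends only on $r$.*

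*Proof.* **Reduction to the spectrum.** The eigenvalues $z_1,\dots,z_n$ of $W$ lie in the closed unit disc. Their empirical distribution $\Pi$ satisfies

$$\int z\,d\Pi=0,\qquad \int z^j\,d\Pi=n^{-1}\operatorname{tr}W^j\ge0\quad(j\ge2). \tag{S.2}$$

The eigenvalues of $G$ are $\omega_i=z_i/(1-\rho_0z_i)$, and those of $I-\delta G$ are $t_i=1-\delta\omega_i$. Thus

$$F_I(\delta)=\delta^2\Big(\|G\|_F^2-\sum_i|\omega_i|^2\Big)+\Big(\sum_i|t_i|^2-n\prod_i|t_i|^{2/n}\Big).$$

The first bracket is nonnegative by Schur's inequality. By the arithmetic–geometric mean inequality, the second is at least $n$ times the empirical variance of the $|t_i|$. These numbers are bounded, and $|t_i|^2=1-\delta h(z_i)$, where

$$h(z)=\frac{2\operatorname{Re}z-(\rho+\rho_0)|z|^2}{|1-\rho_0z|^2}=2\operatorname{Re}z+O(|z|^2).$$

The second bracket is therefore at least $cn\delta^2\operatorname{var}_\Pi h$. Since $|\omega_i|\le|z_i|/(1-r)$, it suffices to prove

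$$\operatorname{var}_\Pi h\ge c\int|z|^2\,d\Pi. \tag{S.3}$$

We need two monotonicity properties of $h$. On a circle $|z|=u\in(0,1]$, it is strictly increasing in $\operatorname{Re}z$, because the derivative has the sign of $1-\rho\rho_0u^2$. On $[-1,1]$ it is strictly increasing, because $h'(x)=2(1-\rho x)/(1-\rho_0x)^3$.

**A limiting measure.** Suppose that (S.3) fails. Then there is a sequence $(\Pi_k,h_k)$ with $v_k=\int|z|^2d\Pi_k>0$ and $\operatorname{var}_{\Pi_k}h_k=o(v_k)$. Put $\theta_k=\int h_k\,d\Pi_k$. By (S.2), $|\theta_k|\le Cv_k$.

Pass to a subsequence along which $\theta_k\to\theta$, $v_k\to v$, and $h_k$ converges uniformly to a function $h$ of the same form. We may also assume that $\Pi_k\to\Pi_\infty$ and $\Lambda_k=|z|^2\Pi_k/v_k\to\Lambda$ weakly. Since $\int(h_k-\theta_k)^2d\Lambda_k\to0$, the probability measure $\Lambda$ is carried by

$$\mathcal C=\{|z|\le1:\ h(z)=\theta\}.$$

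This closed set meets each centered circle in at most two points, so it has zero area.

For every $u\ge0$, the set $\{|z|>u\}\setminus\mathcal C$ is connected. Indeed, from a point with $h>\theta$, move along its circle to the positive axis and then outward past $1$. The function $h$ increases along this path while it stays in the disc. From a point with $h<\theta$, use the negative axis instead.

Define the complex measure $d\chi=z^3|z|^{-2}d\Lambda$, with density zero at the origin. By (S.2),

$$a_j=\int z^j\,d\chi=\lim_kv_k^{-1}\int z^{j+3}\,d\Pi_k\ge0\qquad(j\ge0).$$

Let $u=\limsup_ja_j^{1/j}\le1$. The series $f(w)=\sum_ja_jw^{-j-1}$ is analytic for $|w|>u$. It equals the Cauchy transform $\int(w-z)^{-1}d\chi(z)$ for $|w|>1$. By connectedness, the two agree on $\{|w|>u\}\setminus\mathcal C$, and hence almost everywhere on $\{|w|>u\}$.

The distributional derivative $\partial/\partial\bar w$ of the Cauchy transform is $\pi\chi$. Therefore $\chi$, and with it $\Lambda$, vanishes on $\{|w|>u\}$.

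**The case $u>0$.** Pringsheim's theorem states that a power series with nonnegative coefficients and finite positive radius of convergence is singular at the positive point of its circle of convergence (Flajolet and Sedgewick, 2009, Theorem IV.6). So $f$ is singular at $u$. The Cauchy transform is analytic off $\mathcal C$, and hence $u\in\mathcal C$.

It follows that $\theta=h(u)>0$, and so $v>0$. By monotonicity, $\mathcal C\cap\{|z|\le u\}=\{u\}$. Thus $|z|^2\Pi_\infty$ is a point mass of size $v$ at $u$. This gives $\int z\,d\Pi_\infty=v/u>0$, contradicting (S.2).

**The case $u=0$.** Now $\Lambda$ is the point mass at zero, so $\int|z|^4d\Pi_k=o(v_k)$. Since $h_k=2\operatorname{Re}z+O(|z|^2)$ and $\int z\,d\Pi_k=0$, we obtain $\int(\operatorname{Re}z)^2d\Pi_k=o(v_k)$. Then

$$\int z^2\,d\Pi_k=2\int(\operatorname{Re}z)^2d\Pi_k-v_k<0$$

for large $k$, again contradicting (S.2). This proves (S.3). ∎

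**Lemma 3.** *Assume (C1) and $p\le n/2$. Then*

$$|F_Q(\delta)-F_I(\delta)|\le Cp\delta^2,\qquad |F_I(\delta)-B\delta^2|\le CN|\delta|^3,\qquad cN\le B\le CN.$$

*Consequently, there is $c_0\in(0,1/4]$ such that $F_Q(\delta)\ge cN\delta^2$ whenever $p\le2c_0N$.*

*Proof.* Put $\varphi(x)=e^x-1-x$ and $x_Q=2\ell_Q(\delta)/\nu$. The identity for $G(\rho)$ gives

$$F_Q(\delta)=\delta^2\|QG\|_F^2+2\int_0^\delta t\operatorname{tr}\{QG\,G(\rho_0+t)\}\,dt-\nu\varphi(x_Q). \tag{S.4}$$

For any matrix $M$, $|\operatorname{tr}(QM)-\operatorname{tr}M|\le p\|M\|$. Replacing $Q$ by $I$ therefore changes the first two terms by at most $Cp\delta^2$. Also $|x_Q|+|x_I|\le C|\delta|$ and $|x_Q-x_I|\le C|\delta|p/n$. Hence

$$|\nu\varphi(x_Q)-n\varphi(x_I)|\le p\varphi(x_Q)+n|\varphi(x_Q)-\varphi(x_I)|\le Cp\delta^2.$$

This proves the first bound.

Let $\gamma_0=\operatorname{tr}G/n$, so that $\gamma_0^2\le CN/n\le C$. By (S.1),

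$$\operatorname{tr}\{G\,G(\rho_0+t)\}=\operatorname{tr}G^2+O(|t|N),\qquad x_I=-2\delta\gamma_0+O(\delta^2N/n).$$

Thus $n\varphi(x_I)=2n\gamma_0^2\delta^2+O(N|\delta|^3)$. Since $B=\|G\|_F^2+\operatorname{tr}G^2-2n\gamma_0^2$, the second bound follows from (S.4).

Letting $\delta\to0$ in Lemma 2 gives $B\ge cN$, and (S.1) gives $B\le CN$. The last assertion follows from Lemma 2, (S.1) and the first bound. ∎

**Lemma 4.** *Assume (C1), (C3) and $\|m\|^2\le L^3n$. Let $Q$ be a nonrandom projection of rank $n-p$, and let $\hat\rho_Q$ minimize $\mathcal L_Q$ over $[-r,r]$. Put*

$$b=\|Qm\|,\qquad \mu=QGm,\qquad g=\|\mu\|,\qquad D=N+g^2.$$

*(a) There is a constant $\epsilon_0>0$ such that, if $N\ge1$, $p\le2c_0N$ and $b^2\le\epsilon_0n$, then*
$$E(\hat\rho_Q-\rho_0)^2\le C\{N^{-1}+(b^4+b^2g^2)/D^2\}.$$

*(b) If $N\to\infty$, $p=o(N)$, $b^2+bg=o(D^{1/2})$ and $\limsup|\rho_0|<r$, then*
$$\hat\rho_Q-\rho_0=\frac{T}{\sigma^2B+g^2}+o_p(D^{-1/2}),\qquad T=\varepsilon^{\mathrm T}H\varepsilon+\mu^{\mathrm T}\varepsilon.$$

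*Proof.* Write $U=m+\varepsilon$, so that $QS(\rho)Y=QU-\delta QGU$. Define

$$s^2=\frac{\|QU\|^2}{\nu},\qquad \gamma=\frac{\operatorname{tr}(QG)}{\nu},\qquad A=Q(G-\gamma I),$$

$$X=U^{\mathrm T}AU,\qquad \zeta=\frac{\|QGU\|^2}{s^2}-\|QG\|_F^2.$$

When $s>0$, expanding the square gives the exact identity

$$\nu\Big\{\frac{\mathcal L_Q(\rho)}{\mathcal L_Q(\rho_0)}-1\Big\}=e^{-2\ell_Q(\delta)/\nu}\Big\{F_Q(\delta)+\delta^2\zeta-\frac{2\delta X}{s^2}\Big\}. \tag{S.5}$$

We have $\operatorname{tr}A=0$, $\|A\|_F^2\le CN$ and $|\gamma|\le C$. Moreover,

$$X=\varepsilon^{\mathrm T}A\varepsilon+\mu^{\mathrm T}\varepsilon+\varepsilon^{\mathrm T}(G^{\mathrm T}-2\gamma I)Qm+(Qm)^{\mathrm T}(\mu-\gamma Qm). \tag{S.6}$$

Hence $EX^2\le C(D+b^2+b^4+b^2g^2)$. The variance bound for quadratic forms and (S.1) also give

$$E(s^2-\sigma^2-b^2/\nu)^2\le C/n,\qquad E\big(\|QGU\|^2-\sigma^2\|QG\|_F^2-g^2\big)^2\le CD. \tag{S.7}$$

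(a) Fix a small constant $\epsilon>0$ and consider the event

$$\mathcal E=\{s^2\ge\sigma^2/2,\ \ |\zeta-g^2/\sigma^2|\le\epsilon D\}.$$

If $\epsilon_0$ is small enough, (S.7) and Chebyshev's inequality give $P(\mathcal E^c)\le C/N$. If $\epsilon$ is small enough, Lemma 3 gives $F_Q(\delta)+\delta^2\zeta\ge cD\delta^2$ on $\mathcal E$, for all $|\rho|\le r$.

The left side of (S.5) is nonpositive at $\hat\rho_Q$. Therefore

$$|\hat\rho_Q-\rho_0|\le C|X|/D\quad\text{on }\mathcal E. \tag{S.8}$$

Off $\mathcal E$ the error is at most $2$. The bound on $EX^2$, together with $b^2\le1+b^4$, proves (a).

(b) Since $D\le Cn$, we have $b^2=o(n)$. By (S.7), $s^2=\sigma^2+o_p(1)$ and $\zeta=g^2/\sigma^2+o_p(D)$.

Next, $|\gamma-\gamma_0|\le Cp/n$ and $A-H=-(I-Q)H-(\gamma-\gamma_0)Q$. Hence $\|A-H\|_F^2\le Cp$. Both $A$ and $H$ have trace zero, so (S.6) yields

$$X=T+O_p(p^{1/2}+b)+O(b^2+bg)=T+o_p(D^{1/2}).$$

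As $T=O_p(D^{1/2})$, (S.8) gives $\hat\rho_Q-\rho_0=O_p(D^{-1/2})$.

Fix $M>0$. By Lemma 3, uniformly for $|\delta|\le MD^{-1/2}$, the right side of (S.5) equals

$$\sigma^{-2}\{(\sigma^2B+g^2)\delta^2-2T\delta\}+o_p(1).$$

This quadratic has curvature of order $D$. Its minimizer $\delta^*=T/(\sigma^2B+g^2)$ is $O_p(D^{-1/2})$, and $\rho_0+\delta^*$ lies in $[-r,r]$ with probability tending to one. Comparing (S.5) at $\delta^*$ and at $\hat\rho_Q-\rho_0$ proves (b). ∎

The last lemma is of a standard type (Rotar, 1979; de Jong, 1987; Kelejian and Prucha, 2001). We include a proof under our conditions.

**Lemma 5.** *Assume (C1), (C3), (C4) and $N\to\infty$. Let $T=\varepsilon^{\mathrm T}H\varepsilon+\mu^{\mathrm T}\varepsilon$, where either $\mu=0$, or $\mu$ is nonrandom and the errors are normal. Then $T/(\operatorname{var}T)^{1/2}\to\mathcal N(0,1)$ in distribution, and*

$$\operatorname{var}T=\sigma^4\Big(B+\kappa\sum_iH_{ii}^2\Big)+\sigma^2\|\mu\|^2\asymp N+\|\mu\|^2.$$

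*Proof.* The variance formula is a direct calculation. Its order follows from Lemma 3, from $\kappa>-2$, and from $B=\tfrac12\|H+H^{\mathrm T}\|_F^2\ge2\sum_iH_{ii}^2$. By scaling, take $\sigma=1$.

First consider any centered linear-quadratic form in independent standard normal variables. Suppose that its matrix has bounded norm and that its variance $V$ tends to infinity. After diagonalization the form is $\sum_k\{\theta_k(\eta_k^2-1)+\beta_k\eta_k\}$, with bounded $\theta_k$ and independent standard normal $\eta_k$. Its log characteristic function is

$$\sum_k\Big\{-\tfrac12\log(1-2\mathrm it\theta_k)-\mathrm it\theta_k-\frac{t^2\beta_k^2}{2(1-2\mathrm it\theta_k)}\Big\}=-\frac{t^2V}{2}\{1+O(|t|)\}.$$

Taking $t$ of order $V^{-1/2}$ proves asymptotic normality. This settles the case of normal errors.

Now let $\mu=0$. With $(x_i,y_i)=(\varepsilon_i,\varepsilon_i^2-1)$,

$$T=\sum_iH_{ii}y_i+\sum_{i\ne j}H_{ij}x_ix_j.$$

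Replacing $x_i$ and $y_i$ by centered truncations changes $T/N^{1/2}$ by an arbitrarily small amount in $L^2$, uniformly in $n$. We may therefore assume that they are bounded.

Replace the pairs $(x_i,y_i)$ one at a time by normal pairs with the same covariance. The form is affine in each pair. At step $i$, the part involving that pair has third absolute moment $O(\iota_i^{3/2})$, where $\iota_i=\sum_j(H_{ij}^2+H_{ji}^2)$. We have $\max_i\iota_i\le C$ and $\sum_i\iota_i\le CN$.

Taylor's formula shows that the characteristic function of $T/N^{1/2}$ changes in total by $O(N^{-3/2}\sum_i\iota_i^{3/2})=O(N^{-1/2})$. The variance does not change, and the normal case applies to the resulting form. ∎

### S2. Proofs of Theorems 1–3 and Corollary 1

Condition (C2) implies $\|m\|^2\le L^3n$, so Lemma 4 is available.

*Proof of Theorem 1.* We have $p<2K\le2c_0N$ and $N\ge1$. Lemma 1 gives $b^2+g^2\le CnK^{-\alpha}$. If $b^2\le\epsilon_0n$, the claim follows from Lemma 4(a). Otherwise $nK^{-\alpha}/N\ge c$, and the claim follows from $|\hat\rho-\rho_0|\le2$. ∎

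*Proof of Theorem 2.* The assumptions imply $N\to\infty$ and $p=o(N)$. By Lemma 1, $b^2+g^2=o(N^{1/2})$. Thus $D/N\to1$ and $\mu^{\mathrm T}\varepsilon=o_p(N^{1/2})$. Lemma 4(b) gives the expansion. Lemma 5 with $\mu=0$ gives the normal limit and the order of $\Sigma_n$.

It remains to treat $\hat\Sigma$. By (S.1),

$$\|H(\hat\rho)-H\|_F\le C|\hat\rho-\rho_0|N^{1/2}=O_p(1).$$

So $B(\hat\rho)$ and $\sum_iH_{ii}(\hat\rho)^2$ differ from their values at $\rho_0$ by $o_p(N)$.

With $P=I-Q$, the residuals satisfy

$$\hat e-\varepsilon=-P\varepsilon+Qm-(\hat\rho-\rho_0)QGU.$$

For the first term, $E\sum_i(P\varepsilon)_i^4\le C\sum_iP_{ii}^2\le Cp=o(n)$. For the second, $\sum_i(Qm)_i^4\le b^4=o(n)$. The third has Euclidean norm $O_p(1)$ by (S.7).

Hence $n^{-1}\sum_i(\hat e_i-\varepsilon_i)^4\to0$ in probability. The law of large numbers now gives $\hat\kappa\to\kappa$, and so $\hat\Sigma/\Sigma_n\to1$. ∎

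*Proof of Corollary 1.* Take $\alpha=1$. Theorem 2 holds along every sequence of curves satisfying (C2). For each fixed $L$, convergence of the distribution function is therefore uniform over such curves.

By Remark 1 and Markov's inequality, the probability that the random curves violate (C2) is $O(1/L)$, uniformly in $n$. The estimator does not depend on $L$, and (C1) and (C3) remain true when $L$ increases. Let $n\to\infty$ and then $L\to\infty$. ∎

*Proof of Theorem 3.* For $Q=Q_0$, we have $p\le K=o(N)$. By (2.2), $b^2\le CnK^{-\alpha}\to0$, so $b^2+bg=o(D^{1/2})$. Lemma 4(b) applies. Lemma 5 gives asymptotic normality of $T$ with variance $\sigma^2(\sigma^2B+g^2)$, and the claim follows. ∎

### S3. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Truncate the singular value decomposition to write $W-aI=M+M'$. Here $\operatorname{rank}M\le R$, $\|M'\|_F=e_R(a)$ and $\|M\|+\|M'\|\le C$. Let $P$ project onto the sum of the row and column spaces of $M$. Its rank is $q\le2R$, and $M=PMP$.

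**The curves.** Choose an orthonormal basis $u_1,\dots,u_q$ of the range of $P$ and orthonormal functions $\phi_1,\dots,\phi_q$. Set

$$Z_i=(nq^{-\alpha})^{1/2}\sum_{k=1}^qu_{ki}\phi_k,$$

with $Z_i=0$ if $q=0$. The nonzero empirical eigenvalues are $q$ copies of $q^{-\alpha}$, so the curves satisfy (C2). Every $m$ in the range of $P$ arises from a slope with $\|\beta\|^2=q^\alpha\|m\|^2/n$.

**The priors.** For a small constant $c_1$, put

$$t=\frac{\min\{1,nR^{-1-\alpha}\}}{20\cdot2^{1+\alpha}},\qquad \delta=c_1\min\{t,1/e_R(a)\},\qquad \Omega=I+tP.$$

Under the first prior, $\rho_0=0$, $\sigma=1$ and $m\sim\mathcal N(0,tP)$. Then $Y\sim\mathcal N(0,\Omega)$.

Under the second prior, $\rho_0=\delta$, $\sigma=\sigma_1=1-\delta a$ and $m\sim\mathcal N(0,V)$, where

$$V=S'\Omega S'^{\mathrm T}-\sigma_1^2I,\qquad S'=\sigma_1I-\delta M.$$

Since $M=PMP$, we have $V=PVP$ and $\|V-tP\|\le C\delta$. For small $c_1$, it follows that $0\preceq V\preceq2tP$, so the prior is well defined. The values of $\rho_0$ and $\sigma$ then satisfy (C1) and (C3).

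**Distance between the mixtures.** Under the second prior, $m+\varepsilon\sim\mathcal N(0,S'\Omega S'^{\mathrm T})$. Because $S(\delta)=S'-\delta M'$, we get

$$Y\sim\mathcal N(0,\Gamma\Omega\Gamma^{\mathrm T}),\qquad \Gamma=I+\delta S(\delta)^{-1}M'.$$

As $I\preceq\Omega\preceq2I$,

$$\|\Omega^{-1/2}\Gamma\Omega\Gamma^{\mathrm T}\Omega^{-1/2}-I\|_F\le C\delta\,e_R(a)\le Cc_1.$$

The Gaussian formula for Kullback–Leibler divergence and Pinsker's inequality bound the total variation distance between the two laws of $Y$ by $1/10$, for small $c_1$.

Under either prior, $E\|\beta\|^2\le2tq^{1+\alpha}/n\le1/10$. Conditioning a prior on $\|\beta\|\le1$ therefore changes its mixture by at most $1/10$ in total variation. The conditioned priors satisfy (C2), and their mixtures are within $3/10$ of each other.

Their values of $\rho_0$ differ by $\delta$. Under one of the two priors, any estimator therefore has error at least $\delta/2$ with probability at least $(1-3/10)/2>1/3$. ∎

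*Proof of Corollary 2.* (i) For the lower bound, apply Theorem 4 with $R=a=0$, so that $e_0(0)=N^{1/2}$. For the upper bound, apply Theorem 1 with $K=\lfloor c_0N\rfloor$ when $c_0N\ge1$. When $c_0N<1$, the bound follows from $\mathcal R(W)\le1$.

(ii) The matrix $W$ is symmetric and stochastic, so $\|S(r)^{-1}\|\le(1-r)^{-1}\le L$. Here $N=n/d$, and $W+I/d$ has rank $n/(d+1)\le N$. Theorem 4 with $a=-1/d$ and $R=n/(d+1)$ gives $\mathcal R(W)\ge c\min\{1,nN^{-1-\alpha}\}$. Combine this with (i).

(iii) Again $W$ is symmetric and stochastic, with $N=n/d$. The matrix $W+I/d$ is circulant. Its eigenvalue at frequency $k$, for $1\le|k|\le n/2$, is

$$\frac{\sin\{(d+1)\pi k/n\}}{d\sin(\pi k/n)},$$

which is at most $N/(2|k|)$ in absolute value. Keeping the lowest frequencies gives $e_R(-1/d)^2\le CN^2/R$ for $R\ge1$.

Since $N^{\alpha+1/2}=o(n)$, we can choose $R$ with $R/N\to\infty$ and $N^{1/2}nR^{-1-\alpha}\to\infty$. Each of the three terms in the minimum in Theorem 4 is then of larger order than $N^{-1/2}$. ∎

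## References

Ahmed, M.-S., Broze, L., Dabo-Niang, S., and Gharbi, Z. (2021). Quasi-maximum likelihood estimators for functional linear spatial autoregressive models. In Mateu, J. and Giraldo, R., editors, *Geostatistical Functional Data Analysis*. Wiley.

Cattaneo, M. D., Jansson, M., and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory*, 34:277–301.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75:261–277.

Flajolet, P. and Sedgewick, R. (2009). *Analytic Combinatorics*. Cambridge University Press.

Friedland, S. (1978). On an inverse problem for nonnegative and eventually nonnegative matrices. *Israel Journal of Mathematics*, 29:43–60.

Gupta, A. and Robinson, P. M. (2018). Pseudo maximum likelihood estimation of spatial autoregressive models with increasing dimension. *Journal of Econometrics*, 202:92–107.

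Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, 35:70–91.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Hu, Y., Wu, S., Feng, S., and Jin, J. (2020). Estimation in partial functional linear spatial autoregressive model. *Mathematics*, 8:1680.

Kelejian, H. H. and Prucha, I. R. (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. *Journal of Real Estate Finance and Economics*, 17:99–121.

Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. *Journal of Econometrics*, 104:219–257.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*, 72:1899–1925.

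Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies*, 60:531–542.

Martellosio, F. (2020). Adjusted QMLE for the spatial autoregressive parameter. *Journal of Econometrics*, 219:488–506.

Mutis, M., Beyaztas, U., and Shang, H. L. (2026). Robust spatial scalar-on-function regression: a Fisher-consistent redescending M-estimation approach. arXiv:2605.00470.

Rotar, V. I. (1979). Limit theorems for polylinear forms. *Journal of Multivariate Analysis*, 9:511–530.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, 36:646–664.

Wang, W. W. and Jadbabaie, A. (2025). Weak identification in peer effects estimation. arXiv:2508.04897.

Yan, X. and Ma, Y. (to appear). Network functional linear regression. *Statistica Sinica*. doi:10.5705/ss.202024.0282.

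Yu, D., Bai, P., and Ding, C. (2015). Adjusted quasi-maximum likelihood estimator for mixed regressive, spatial autoregressive model and its small sample bias. *Computational Statistics & Data Analysis*, 87:116–135.
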